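# Exact Trade-off Between Mass Conservation and Agreement in Large Open Gossip Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus among $N$ agents that hold i.i.d. values of variance $\sigma^2$, meet in uniformly random pairs, and are replaced without notice at Poisson times, after $\rho$ exchanges on average. The Mean Squared Error (MSE), whose minimum was found by Monnoyer de Galland and Hendrickx, has two parts: the error on the total mass and the disagreement. We determine which pairs of errors are achievable as $N\to\infty$, in two regimes, over all algorithms, including those with identifiers and unlimited memory. For fixed $\rho$, the frontier is given by a scalar differential equation. In particular, any algorithm that tracks the mass better than a constant estimate, by a fixed margin, has an MSE bounded away from zero, whereas the known lower bound is below $\sigma^2/N$. When $\rho/(\ln N)^2\to\infty$, the rescaled frontier is the curve $(g^2-2\ln g,\ g^2+2g)$, $0<g\le1$. Both results follow from the exact solution of a team decision problem on a branching process.

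## I. Introduction

Averaging algorithms usually combine two mechanisms [1], [2]. They keep the sum of the estimates equal to the sum of the values, called the *mass*, and they drive the estimates towards each other. Each mechanism has its own meaning. If the estimates are shares of a common load, the first ensures that supply matches demand, and the second that the load is evenly split.

In an *open* system, where agents keep arriving and leaving, the two goals conflict. A new value is at first known to only a few agents. For the mass to be correct, these agents must carry all of that value, which sets them apart from the others. They must also divide it without knowing how many they are, or whether its owner is still present. We compute the cost of this conflict.

### A. State of the art

The closest work is that of Monnoyer de Galland and Hendrickx [3], which extends [4]. It gives the smallest MSE of any algorithm, for a large class of interaction models. For pairwise interactions, the bound is below $\sigma^2/N$, and its expansion for large $\rho$ has order $\sigma^2\ln N/(N\rho)$. Conditional expectations attain it, so it can only be raised by asking more of the algorithm. The simulations in [3] also show a gap: the MSE of the Gossip algorithm hardly decreases with $N$.

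The disagreement of Gossip in open systems is computed in [5], [6], and the stability of open dynamic consensus is studied in [7]. Other works design algorithms around a conserved sum [8]–[10], for instance through a last message sent by each departing agent [10]. These results concern specific algorithms. We know of no earlier determination of the trade-off between the two errors over all algorithms.

Unlike the MSE, each of the two errors couples the decisions of agents holding different information. This leads to a quadratic team problem in the sense of Radner [11], whose stationarity condition we use. Estimation criteria with such couplings are treated for linear Gaussian systems in [12]. We also borrow the idea of conditioning on common information [13], and the approximation of an epidemic by a branching process [14].

### B. Contribution

We keep the Gossip model of [3] and all the information it grants to the agents. Let $b$ and $d$ be the normalized mass error and disagreement, so that the MSE is $\sigma^2(b/N+d)$ and the zero estimate has $b=1$. For each fixed $\theta>0$, we find the limit as $N\to\infty$ of the smallest steady-state value of $b+\theta d$ in two regimes.

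1. **Fixed $\rho$** (Theorem 2). The constraint $b\le\beta<1$ forces an MSE of at least $D_\rho(\beta)\sigma^2>0$ in the limit, and we give the best constant $D_\rho(\beta)$. For such algorithms, which include Gossip, this raises the bound of [3] by a factor of order $N$.
2. **Rare replacements** (Theorem 3). If $\rho\to\infty$, the constraint $\rho b\le g^2-2\ln g$ forces $\rho d\ge g^2+2g-o(1)$, for each $g\in(0,1]$. Every point of this curve is attained if $\rho/(\ln N)^2\to\infty$.

Sections III and IV reduce the problem to one on a random tree, which Section V solves. Section VI derives the two results above.

## II. Notations

For $u\in\mathbb R^N$, we write $\bar u=\frac1N\sum_iu_i$ and $\|u\|_1=\sum_i|u_i|$. The indicator of an event $\Gamma$ is $1_\Gamma$, and its complement is $\Gamma^c$. We write $f\asymp f'$ when $f/f'$ lies between two positive constants that depend only on $\rho$.

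A Yule process is a pure birth process of rate $1$ per individual, started from one individual. Its size at time $r$ is geometric with mean $e^r$.

## III. Problem statement

### A. System description

The system starts at time $0$ with $N$ agents, labelled $1,\dots,N$. Each pair exchanges information at rate $\lambda_c/(N-1)$, and each agent is replaced at rate $\lambda_r$, according to independent Poisson clocks. We choose the time unit so that $\lambda_c=1$, and set $\delta=\lambda_r=1/\rho$. The sequence of all these events is denoted by $\epsilon$.

A newcomer inherits the label of the agent it replaces, but none of its memory. We call *member* any past or present agent. Member $a$ is identified by its label and its arrival time $t_a$, and its *age* at time $t$ is $t-t_a$. The values $x_a$ are i.i.d. and independent of $\epsilon$, with mean $0$ and variance $\sigma^2\in(0,\infty)$. "Agent $i$" means the current holder of label $i$, and its value is $x_i(t)$.

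Information is described by the knowledge sets of [3]. A newcomer holds a single record, containing its value, label and arrival time. At an exchange, each party receives the whole knowledge set of the other, a dated record of the other's value and label, and a record of the exchange. Agent $i$ *knows* $a$ if it holds a record of $a$. It then also holds the arrival record of $a$. The *skeleton* of a knowledge set is what remains when the values are deleted, and it depends only on $\epsilon$.

An *algorithm* defines square-integrable estimates $y_i(t)$, each a measurable function of the knowledge set of agent $i$. This function may depend on $i$, $t$, $N$, $\rho$, the law of the values, and an independent random seed shared by all agents.

### B. Objective

The criterion of [3] is $C(t)=\frac1N\sum_i(\bar x(t)-y_i(t))^2$. We define the *mass error* and the *disagreement* by

$$
b(t)=\frac{N}{\sigma^2}\,\mathbb E\big(\bar x(t)-\bar y(t)\big)^2,\qquad
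d(t)=\frac1{N\sigma^2}\,\mathbb E\sum_i\big(y_i(t)-\bar y(t)\big)^2 .
$$

Then

$$
\mathbb E\,C(t)=\sigma^2\big(b(t)/N+d(t)\big). \tag{1}
$$

The choice $y_i=0$ gives $(b,d)=(1,0)$, and $y_i=x_i$ gives $(0,1-1/N)$. To find what is achievable in between, we minimize $b+\theta d$. The weight $\theta>0$ is fixed and does not depend on $N$.

### C. Problem reformulation

The following lemma lets us treat the members one at a time. For $A\in\{0,1\}$ and $u\in\mathbb R^N$, let

$$
Q(A,u)=\Big(A-\sum_iu_i\Big)^2+\theta\sum_i(u_i-\bar u)^2 .
$$

**Lemma 1.** *Fix $t$, and let $A_a$ indicate that member $a$ is present at time $t$. Every algorithm admits weights $u_a=(u_{i,a})_i$ such that*

$$
b(t)+\theta d(t)\ \ge\ \frac1N\,\mathbb E\sum_aQ(A_a,u_a). \tag{2}
$$

*The weight $u_{i,a}$ is a function of the seed and the skeleton of agent $i$, and is zero if $i$ does not know $a$. Conversely, any bounded weights of this kind define an algorithm $y_i=\sum_au_{i,a}x_a$ for which (2) is an equality.*

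*Proof.* Take $u_{i,a}=\sigma^{-2}\,\mathbb E[y_ix_a\mid\epsilon,\text{seed}]$. This integrates out the values, which gives the stated properties. Given $\epsilon$ and the seed, the variables $x_a/\sigma$ are orthonormal. Apply Bessel's inequality to $\sum_i(x_i-y_i)$ and to each $y_i-\bar y$. Equality holds when the estimates are linear in the values. ∎

Since $\sum_i(u_i-\bar u)^2=\sum_iu_i^2-(\sum_iu_i)^2/N$ and $(\sum_iu_i)^2\le2+2(A-\sum_iu_i)^2$, we also have

$$
Q(A,u)\ge\Big(1-\frac{2\theta}N\Big)\Big[\Big(A-\sum_iu_i\Big)^2+\theta\sum_iu_i^2\Big]-\frac{2\theta}N . \tag{3}
$$

To evaluate (2), fix an age $r<t$ and draw an independent uniform label $j$. Let $\epsilon^+$ be $\epsilon$ with one additional replacement of $j$ at time $t-r$. Call $a^+$ the member that arrives then, and $a^-$ the one that leaves. The Mecke formula [15, Thm. 4.1] states here that, for every measurable $F\ge0$,

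$$
\frac1N\,\mathbb E\sum_{a:\,0<t_a\le t}F(a,\epsilon)=\delta\int_0^t\mathbb E\,F(a^+,\epsilon^+)\,dr. \tag{4}
$$

## IV. Knowledge trees

### A. Definitions

**Definition 1 (Knowledge tree).** Let $\delta\ge0$ and $r\ge0$. Start from one individual, the root, at time $0$. Each individual independently gives birth at rate $1$ and dies at rate $\delta$. Let $V$ be the set of individuals alive at the horizon $r$, and let $A$ indicate that the root belongs to $V$.

Each individual holds a list, called its *line*. The root starts with the empty list. At a birth at time $s$, the child receives the parent's list followed by $(s,\text{child})$, and the parent appends $(s,\text{parent})$ to its own list.

**Definition 2 (Rule).** A *rule* assigns to each $v\in V$ a weight $u_v$ that is a measurable function of its line. The function may also depend on a random variable $\xi$ independent of the tree. The cost of the rule is

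$$
K(u)=\Big(A-\sum_{v\in V}u_v\Big)^2+\theta\sum_{v\in V}u_v^2 .
$$

An individual thus knows when other branches separated from its own, but not what became of them.

### B. Relation with the Gossip model

A knowledge set contains much more than a line. The next lemma, proved in Appendix A, shows that in a large system the extra content is independent of the tree.

**Lemma 2.** *Fix $r$, and let $N\to\infty$ with replacement rates $\delta_N\to\delta\in[0,\infty)$ and arbitrary times $t>r$. One can jointly construct $(\epsilon,j)$, a knowledge tree with parameters $(\delta,r)$, a variable $\xi$ independent of the tree, and events $\Gamma_N$ with $P(\Gamma_N)\to1$. The variable $\xi$ contains the seed, $j$, and the events before $t-r$. On $\Gamma_N$, the system driven by $\epsilon^+$ satisfies the following.*

*(a) During $(t-r,t]$, the agents that know $a^+$ evolve as the living individuals, with $a^+$ as the root. Each exchange involving one of them is a birth, and each replacement of one of them is a death.*

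*(b) The label and the skeleton at time $t$ of the agent corresponding to $v\in V$ are given by a fixed function of $\xi$ and the line of $v$.*

On $\Gamma_N$, the weights that any algorithm gives to $a^+$ therefore coincide with those of a rule.

## V. General lower bound

Define the functions $\alpha$, $k$ and $\zeta$ by

$$
\alpha'=(1-\alpha)\Big(\delta-\frac{\alpha}{2-\alpha}\Big),\qquad \alpha(0)=\frac\theta{1+\theta}, \tag{5}
$$

$$
k(r)=\exp\Big(-\delta\int_0^r\frac{ds}{\alpha(s)}\Big),\qquad \zeta'=\delta(k^2-\zeta),\qquad\zeta(0)=0, \tag{6}
$$

and let $\gamma=\alpha k^2+\zeta$. The solution of (5) stays in $(0,1)$, so $0<k(r)\le e^{-\delta r}$.

**Theorem 1.** *Consider a knowledge tree with parameters $(\delta,r)$.*

*(i) There is a rule $u^*$, depending on the lines only, with $|u_v^*|\le1$ and $\mathbb E\,K(u^*)=\gamma(r)$.*

*(ii) There is an integrable function $\Lambda\ge0$ of the tree such that, for every $\xi$, every rule $u$ and every event $\Gamma$,*

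$$
\mathbb E[1_\Gamma K(u)]\ \ge\ \gamma(r)-\mathbb E[1_{\Gamma^c}\Lambda]. \tag{7}
$$

Taking the sure event for $\Gamma$ shows that $u^*$ is optimal. The last term of (7) vanishes as $P(\Gamma)\to1$, uniformly over all rules, even unbounded ones. We first construct $u^*$, then compute its error, and prove the theorem at the end of the section.

### A. Optimal rule description

We solve the problem for the more general target $c+hA$, with $(c,h)\in\mathbb R^2$. Each individual carries a pair, and the root starts with $(c,h)$.

Suppose that an individual carrying $(c,h)$ gives birth when a time $q$ remains before the horizon. Set

$$
m=\frac{c+k(q)h}{2-\alpha(q)} .
$$

The child then carries $(m,0)$, and the parent carries $(m-k(q)h,\,h)$. At the horizon, a living individual carrying $(c,h)$ takes the weight $(c+h)/(1+\theta)$.

The rule $u^*$ is obtained from the initial pair $(0,1)$. The first coordinate of the root is then updated to $(c-(1-\alpha)k)/(2-\alpha)$, so it stays in $[-1,0]$. Every other individual carries a pair $(c,0)$ with $|c|\le1$. Hence $|u_v^*|\le1$.

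### B. Error analysis

**Proposition 1.** *Let $u$ be the rule above, started from $(c,h)$, and let $Z=c+hA-\sum_vu_v$. Then*

$$
\mathbb EZ=\alpha\,(c+kh), \tag{8}
$$

$$
\mathbb E\Big[Z^2+\theta\sum_vu_v^2\Big]=\alpha\,(c+kh)^2+\zeta h^2, \tag{9}
$$

*where the functions are evaluated at $r$. Moreover, for every bounded measurable $f$,*

$$
\mathbb E\sum_{v\in V}f(\text{line of }v)\,(Z-\theta u_v)=0. \tag{10}
$$

*Proof.* The weights are bounded and $|V|$ has moments of all orders, so all expectations are finite. We condition on the first event of the root.

- If there is no event, then $Z=\theta(c+h)/(1+\theta)=\theta u_{\rm root}$.
- If it is a death, then $Z=c$ and $V$ is empty.
- If it is a birth with remaining time $q$, the parent and the child start independent trees of horizon $q$. Let $Z_1,Z_2$ be their residuals, for the pairs $(m-kh,h)$ and $(m,0)$. Since $c+kh=(2-\alpha)m$, we have

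$$
Z=Z_1+Z_2-\alpha(q)\,m. \tag{11}
$$

Let $z(c,h)$ denote $\mathbb EZ$. It is a linear form in $(c,h)$. By the three cases, as a function of $r$ it satisfies

$$
z'=\delta(c-z)+\big[z(m-kh,h)+z(m,0)-\alpha m-z\big],
$$

with initial value $\alpha(0)(c+h)$. This is a linear differential system for the two coefficients of $z$, so its solution is unique.

For $z=\alpha(c+kh)$, the bracket equals $-\frac{\alpha(1-\alpha)}{2-\alpha}(c+kh)$. The equation then follows from (5) and $\alpha k'=-\delta k$. This proves (8).

In (11), we thus have $\mathbb EZ_1=\mathbb EZ_2=\alpha m$, and so $\mathbb EZ^2=\mathbb EZ_1^2+\mathbb EZ_2^2-\alpha^2m^2$. The left side of (9) is therefore a quadratic form $\kappa(c,h)$ satisfying

$$
\kappa'=\delta(c^2-\kappa)+\big[\kappa(m-kh,h)+\kappa(m,0)-\alpha^2m^2-\kappa\big],
$$

with initial value $\alpha(0)(c+h)^2$. For the right side of (9), the bracket equals $-\frac{\alpha(1-\alpha)}{2-\alpha}(c+kh)^2$. By (5) and (6), the equation then reduces to $\delta$ times the identity

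$$
(1-\alpha)(c+kh)^2-2kh(c+kh)+(k^2-\zeta)h^2=c^2-\alpha(c+kh)^2-\zeta h^2 .
$$

Uniqueness gives (9).

We prove (10) for $f$ supported on lines of length $n$, by induction on $n$. The case $n=0$ is the case of no event. If $n\ge1$, the first event is a birth. For $v$ in the first subtree, (11) gives

$$
Z-\theta u_v=(Z_1-\theta u_v)+(Z_2-\mathbb EZ_2).
$$

The first term contributes zero by induction. The second is centered and independent of the first subtree. The other subtree is handled in the same way. Summing over $n$ by dominated convergence gives (10). ∎

*Proof of Theorem 1.* Part (i) follows from (9) with $(c,h)=(0,1)$.

For (ii), let $Z$ be the residual of $u^*$, and put $Y_v=Z-\theta u_v^*$ and $w=u-u^*$. Expanding the squares and dropping $(\sum_vw_v)^2$ gives

$$
K(u)\ge K(u^*)+\sum_{v\in V}\big(\theta w_v^2-2w_vY_v\big). \tag{12}
$$

Define a finite measure $\mu$ on pairs (outcome, living individual) by $\int f\,d\mu=\mathbb E\sum_{v\in V}f_v$. We may assume $\mathbb E[1_\Gamma K(u)]<\infty$, so that $1_\Gamma w\in L^2(\mu)$.

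Let $\mathcal H$ be the $\sigma$-field generated by $\xi$ and the line, so that $w$ is $\mathcal H$-measurable. By (10) and the independence of $\xi$, the conditional expectation $\mu[Y\mid\mathcal H]$ is zero. Also, $R=\mu[Y^2\mid\mathcal H]$ is a function of the line only.

With $\nu=\mu[1_\Gamma\mid\mathcal H]$, the Cauchy–Schwarz inequality yields

$$
\mu[1_\Gamma Y\mid\mathcal H]^2=\mu[(1_\Gamma-\nu)Y\mid\mathcal H]^2\le\nu(1-\nu)R .
$$

Minimizing pointwise over $w$, we obtain

$$
\int1_\Gamma(\theta w^2-2wY)\,d\mu
=\int\big(\theta\nu w^2-2w\,\mu[1_\Gamma Y\mid\mathcal H]\big)\,d\mu
\ge-\frac1\theta\int(1-\nu)R\,d\mu .
$$

The last integral equals $\mathbb E[1_{\Gamma^c}\sum_vR_v]$. Together with (12), this proves (7) with $\Lambda=K(u^*)+\theta^{-1}\sum_vR_v$. This variable is integrable because $\mathbb E|V|^3<\infty$. ∎

When $\delta=0$, we have $\gamma=\alpha$, and $\alpha$ decreases to $0$. Changing variables by means of (5) gives

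$$
\int_0^\infty\alpha(r)\,dr=\int_0^{\alpha(0)}\frac{2-\alpha}{1-\alpha}\,d\alpha=\ln(1+\theta)+\frac\theta{1+\theta}. \tag{13}
$$

**Remark 1.** Counting the informed agents, as in the SIS bound of [3], is not enough here. Take $\delta=0$. Individuals who saw the whole tree would pay $\mathbb E[\theta/(\theta+|V|)]$. Its integral over $r$ is $\sum_{n\ge1}\theta/(n(n+\theta))$, which behaves as $\pi^2\theta/6$ for small $\theta$. The true value (13) behaves as $2\theta$. The difference is the cost of not knowing who else is informed.

## VI. Instantiations of the bound

In this section, one algorithm is chosen for each $N$. We write $b(\infty)$ and $d(\infty)$ for the limits as $t\to\infty$, which exist for the algorithms that we construct.

### A. First regime: fixed rate ratio

**Theorem 2.** *Fix $\rho>0$ and $\theta>0$. Let $\alpha$ and $k$ be given by (5) and (6) with $\delta=1/\rho$, and let*

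$$
J_\rho(\theta)=\frac1\rho\int_0^\infty\big(1+\alpha(r)\big)\,k(r)^2\,dr .
$$

*(i) For any algorithms and any times $t_N\to\infty$,*

$$
\liminf_{N\to\infty}\big(b(t_N)+\theta d(t_N)\big)\ge J_\rho(\theta).
$$

*(ii) There are algorithms for which $b(\infty)+\theta d(\infty)\to J_\rho(\theta)$.*

*Proof.* By (6), $\int_0^\infty\zeta=\int_0^\infty k^2$. Hence $J_\rho(\theta)=\delta\int_0^\infty\gamma$.

(i) By (2) and (4),

$$
b(t_N)+\theta d(t_N)\ge\delta\int_0^{t_N}\mathbb E\,Q(A_{a^+},u_{a^+})\,dr .
$$

Fix $r$ and restrict the expectation to $\Gamma_N$. By Lemma 2, (3) and (7), its lower limit is at least $\gamma(r)$. Fatou's lemma concludes.

(ii) The agents keep a line for each member they know, with times counted from that member's arrival. At an exchange, an agent that already knew the member appends a parent entry. An agent that learns of it copies its partner's line and appends a child entry.

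Fix $L$. A member of age $r\le L$ receives the weights $u^*$ for the horizon $r$. Older members receive zero weights. For $t>L$, the older members contribute exactly $e^{-\delta L}$ to $b$ and nothing to $d$, and neither error depends on $t$.

On $\Gamma_N$, the lines kept by the agents are those of the tree. In all cases the weights are bounded by $1$, and the number of informed agents is dominated by a Yule process. Uniform integrability then shows that $b(\infty)$ and $d(\infty)$ each converge as $N\to\infty$, with

$$
b(\infty)+\theta d(\infty)\to\delta\int_0^L\gamma(r)\,dr+e^{-\delta L}.
$$

It remains to let $L$ grow slowly enough with $N$. ∎

For example, if $\rho>1$ and $\theta=2/(\rho-1)$, then $\alpha$ is constant and equal to $2/(\rho+1)$. Theorem 2 then gives the sharp limiting inequality

$$
b+\frac{2d}{\rho-1}\ \ge\ \frac{\rho+3}{(\rho+1)^2}.
$$

We now return to the MSE.

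**Corollary 1.** *Fix $\rho>0$ and $0\le\beta<1$, and let $D_\rho(\beta)=\sup_{\theta>0}(J_\rho(\theta)-\beta)/\theta$. If $t_N\to\infty$ and $\limsup_Nb(t_N)\le\beta$, then*

$$
\liminf_{N\to\infty}\mathbb E\,C(t_N)\ \ge\ D_\rho(\beta)\,\sigma^2\ >\ 0,
$$

*and this constant is the best possible. As $\beta\to1$,*

$$
D_\rho(\beta)\asymp(1-\beta)^2\quad\text{if }\rho<3,\qquad
D_\rho(\beta)\asymp(1-\beta)^{(\rho+1)/2}\quad\text{if }\rho>3 .
$$

*Proof.* The bound by $D_\rho(\beta)\sigma^2$ follows from (1) and Theorem 2(i).

For sharpness, consider the pairs that bound $(b,d)$ from above for some algorithms, in the upper limit as $t\to\infty$ and then $N\to\infty$. This set is closed, by a diagonal argument. It is convex, since both errors are convex in the estimates. By Theorem 2 and its proof, the infimum of $b+\theta d$ over it is $J_\rho(\theta)$. By separation, it contains every nonnegative pair satisfying all the inequalities $b+\theta d\ge J_\rho(\theta)$, and in particular $(\beta,D_\rho(\beta))$.

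It remains to study $J_\rho(\theta)$ for large $\theta$. Put $G=1-\alpha$ and $g=G(0)=1/(1+\theta)$. Let $T$ be a random time with $P(T>r)=k(r)^2$, so that its density is $2\delta k^2/\alpha$. Then

$$
1-J_\rho(\theta)=\mathbb E\Big[G(T)\,\frac{2+\alpha(T)}2\Big]\asymp\mathbb E\,G(T).
$$

By (5), we have $1-\delta-2G\le(\ln G)'\le1-\delta$.

If $\rho\le1$, then $G\le g$, and the range $r\le1$ gives a matching lower bound. Hence $\mathbb E\,G(T)\asymp g$.

If $\rho>1$, let $H(r)=\min(1,ge^{(1-\delta)r})$. This function is nondecreasing and dominates $G$. Since $k^2\le e^{-2\delta r}$, we get

$$
\mathbb E\,G(T)\le2\delta\int_0^\infty H(r)e^{-2\delta r}\,dr .
$$

On the range where $H\le1/2$, the integral of $G$ is bounded independently of $g$, and $1/\alpha\le1+2G$. Hence $G\asymp H$ and $k^2\asymp e^{-2\delta r}$ there. For small $g$, this range carries a fixed fraction of the last integral, so the upper bound has the right order.

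It follows that $1-J_\rho(\theta)\to0$ for every $\rho$, which proves $D_\rho(\beta)>0$. Moreover, $1-J_\rho(\theta)$ has order $\theta^{-1}$ if $\rho<3$, and order $\theta^{-2/(\rho-1)}$ if $\rho>3$. Optimizing over $\theta$ gives the stated exponents. ∎

### B. Second regime: rare replacements

When $\rho$ is large, a replacement creates two tasks: inserting the new value and withdrawing the old one. The two tasks lead to the same tree problem, except that the second cannot start before the newcomer's first exchange.

**Theorem 3.** *Fix $\theta>0$, let $N\to\infty$ and $\rho=\rho_N\to\infty$, and set*

$$
J(\theta)=2\ln(1+\theta)+2-\frac1{1+\theta}.
$$

*(i) For any algorithms and any times $t_N\to\infty$,*

$$
\liminf_{N\to\infty}\rho\,\big(b(t_N)+\theta d(t_N)\big)\ge J(\theta).
$$

*(ii) If $\rho/(\ln N)^2\to\infty$, there are algorithms for which $\rho\,(b(\infty)+\theta d(\infty))\to J(\theta)$.*

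*Proof.* Part (ii) is proved in Appendix B. For (i), write $t=t_N$. By passing to a subsequence, we may assume that $\rho(b+\theta d)$ is bounded, so that $b+\theta d\to0$.

In (2), keep for each label only the two members involved in its last replacement before $t$, if there is one. Let $\mathcal L$ be the event that $\epsilon$ contains no replacement of $j$ in $(t-r,t]$. By (4),

$$
\rho(b+\theta d)\ge\int_0^t\mathbb E\Big[1_{\mathcal L}\big(Q(1,u_{a^+})+Q(0,u_{a^-})\big)\Big]dr, \tag{14}
$$

where the weights are evaluated on $\epsilon^+$. Fix $r$ and apply Lemma 2 with limiting rate $0$. The tree has no deaths, so $\Gamma_N\subseteq\mathcal L$.

*The arriving member.* As in Theorem 2, its term has lower limit at least $\alpha(r)$.

*The departing member.* We compare $\epsilon^+$ with $\epsilon$. In the system driven by $\epsilon$, let $u^0$ be the weights of the member holding label $j$ at time $t$. On $\mathcal L$, this member is $a^-$. By (2), $\mathbb E\,Q(1,u^0)\le b+\theta d\to0$. Therefore $\sum_iu_i^0\to1$ and $\max_i|u^0_i|\to0$ in probability.

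On $\Gamma_N$, no chain of exchanges leaving $j$ after time $t-r$ reaches an agent outside the tree. Such an agent has the same skeleton under $\epsilon$ and $\epsilon^+$, so it gives $a^-$ the weight $u_i^0$. The law of $|V|$ does not depend on $N$. Hence the total weight $S$ that the agents outside the tree give to $a^-$ tends to $1$ in probability.

Choose $\eta_N\to0$ such that $\Gamma'_N=\Gamma_N\cap\{|S-1|\le\eta_N\}$ has probability tending to $1$. Let $-w_v$ be the weight given to $a^-$ by the agent corresponding to $v\in V$. The identity of $a^-$ is determined by $\xi$, so $w$ coincides with a rule on $\Gamma_N$. On $\Gamma_N'$,

$$
\Big(S-\sum_vw_v\Big)^2\ge(1-\eta_N)\Big(1-\sum_vw_v\Big)^2-\eta_N .
$$

With (3), this gives $Q(0,u_{a^-})\ge(1-o(1))K(w)-o(1)$ on $\Gamma'_N$, with deterministic error terms.

With probability $e^{-r}$ the tree has no birth. Then $a^+$ does not know $a^-$, so $w_{\rm root}=0$ and $K(w)=1$. Let $\tilde w$ agree with $w$, except that it equals $1/(1+\theta)$ on the empty line. On $\Gamma_N$,

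$$
K(w)=K(\tilde w)+\frac{1_{\{\text{no birth}\}}}{1+\theta}.
$$

Applying (7) to $\tilde w$ and $\Gamma'_N$, the term of $a^-$ has lower limit at least $\alpha(r)+e^{-r}/(1+\theta)$.

By Fatou's lemma, the lower limit of (14) is at least $2\int_0^\infty\alpha+1/(1+\theta)$. By (13), this equals $J(\theta)$. ∎

**Corollary 2.** *Let $N$, $\rho$ and $t_N$ tend to infinity, and fix $g\in(0,1]$. Then*

$$
\limsup\rho\,b(t_N)\le g^2-2\ln g\quad\Longrightarrow\quad\liminf\rho\,d(t_N)\ge g^2+2g .
$$

*If $\rho/(\ln N)^2\to\infty$, some algorithms attain both values in the limit, in steady state. If $\limsup\rho\,b(t_N)<1$, then $\rho\,d(t_N)\to\infty$.*

*Proof.* For $g=1/(1+\theta)$, we have

$$
J'(\theta)=g^2+2g,\qquad J(\theta)-\theta J'(\theta)=g^2-2\ln g .
$$

Theorem 3(i) gives the implication for $g<1$. Letting $\theta\to0$ gives the case $g=1$ and the last claim, since $J(0)=1$ and $J'(0)=3$.

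Now take the algorithms of Theorem 3(ii), and let $(b^*,d^*)$ be a limit point of $(\rho b(\infty),\rho d(\infty))$. The line $\theta'\mapsto b^*+\theta'd^*$ lies above $J$ and touches it at $\theta$. It is therefore the tangent, which identifies $(b^*,d^*)$. A diagonal argument covers $g=1$. ∎

By (1), a mass error $b=O(1/\rho)$ thus forces an MSE of order at least $\sigma^2/\rho$. This exceeds the order of the expansion in [3, Cor. 3] by a factor $N/\ln N$. For a large budget $\rho b=\beta$, the optimal disagreement is close to $2e^{-\beta/2}/\rho$.

### C. Position of the Gossip algorithm

In the Gossip algorithm [2], a newcomer starts from its own value, and two agents that meet replace their estimates by the mean of the two. Take $\sigma=1$, and let

$$
m=\frac1N\,\mathbb E\sum_iy_i^2,\qquad q=N\,\mathbb E\,\bar y^2 .
$$

Computing the effect of one event, as in [5], [6], gives

$$
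m'=\delta(1-m)-\frac{Nm-q}{2(N-1)},\qquad q'=\delta(1+m-2q),\qquad m(0)=q(0)=1 .
$$

The pair $\big(\frac1N\mathbb E\sum_ix_iy_i,\ N\,\mathbb E\,\bar x\bar y\big)$ solves the same system with the same initial values. Hence $b=1-q$. Since $m\ge0$, we have $q\ge1/2$, and so $b\le1/2$ for all $N$, $\rho$ and $t$. In steady state, as $N\to\infty$,

$$
(b,d)\to\Big(\frac{\rho}{2(\rho+2)},\ \frac2{\rho+2}\Big).
$$

The discussion in [3] relates the size-independent MSE of Gossip to the fact that it does not use $N$. Corollary 1 shows that knowing $N$ is not enough to remove it. At fixed $\rho$, every algorithm that tracks the mass as well as Gossip has a limiting MSE of at least $D_\rho(1/2)\sigma^2$. An MSE that vanishes with $N$ requires $b\ge1-o(1)$: the sum of the estimates is then asymptotically no closer to the mass than the constant $0$. We do not claim that Gossip lies on the frontier.

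## VII. Conclusion

For the Gossip model of [3], we determined the large-system trade-off between mass error and disagreement, both for fixed $\rho$ and for $\rho/(\ln N)^2\to\infty$. In these regimes, it gives the exact limiting MSE under a constraint on the mass error.

When $\rho\to\infty$ with $\rho=O((\ln N)^2)$, the lower bound of Theorem 3 holds, but we have not determined the frontier. Our optimal algorithms use large memories and a universal time, and that of Theorem 3 relies on the inheritance of labels. Finite systems, other interaction graphs and announced departures are not covered.

## Appendix

### A. Proof of Lemma 2

*Construction.* Take a tree with death rate $\delta_N$, shifted to the interval $[t-r,t]$, and an independent event sequence $\epsilon'$. Name each potential individual by the sequence of birth ranks leading to it from the root. A line determines the names of the individuals involved in its births.

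Independently of the tree and of $\epsilon'$, assign a label to every name. The root receives a uniform label $j$, and each child receives a uniform label different from its parent's. Let $\xi$ consist of $\epsilon'$, these labels and the seed.

Up to time $t-r$, set $\epsilon=\epsilon'$. Afterwards, build $\epsilon$ as follows:

- copy from $\epsilon'$ the events that involve no label of a living individual;
- turn each birth into an exchange between the labels of the parent and the child;
- turn each death into a replacement of the corresponding label.

Stop the first time a newborn has a label that was already used. If that label belongs to a living individual, perform the exchange with probability $1/2$, since both ends can propose it. Otherwise perform it surely. Then continue $\epsilon$ with fresh independent clocks.

Given $j$ and the past, each pair always has exchange rate $1/(N-1)$, and each label has replacement rate $\delta_N$. Thus $(\epsilon,j)$ has the required law.

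*The good event.* The *cone* of a label consists of that label and all those from which it can be reached by a time-increasing chain of exchanges of $\epsilon'$ in $(t-r,t]$. Exploring backwards in time shows that its size is dominated by a Yule process, so its mean is at most $e^r$.

Let $\Gamma_N$ be the event that the individuals born by time $t$ have distinct labels, and that none of these labels lies in the cone of another. If $M$ is the number of these individuals, independence and symmetry give

$$
P(\Gamma_N^c)\le\mathbb E[M^2]\,\frac{1+e^r}{N-1}\to0 .
$$

Property (a) holds on $\Gamma_N$ by construction.

For (b), consider an individual other than the root, and trace the history of its label backwards from just before its birth. In $(t-r,t]$, the trace under $\epsilon'$ stays in its cone. No label of that cone has been carried by a living individual before the birth. The sequences $\epsilon^+$ and $\epsilon'$ therefore agree on the whole trace. The skeleton that this individual brings to the tree is thus determined by $\xi$, its name and its birth time.

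The final skeleton of $v\in V$ is the union of these skeletons over the births in its line, the records created at those births, and the root's arrival record. This proves (b).

Finally, the trees with death rates $\delta_N$ and $\delta$ can be coupled, independently of $\xi$, to agree with probability at least $1-|\delta_N-\delta|re^r$. Intersect $\Gamma_N$ with the event that they agree. ∎

### B. Proof of Theorem 3(ii)

Put $W=8\ln(N\rho)$. The assumption gives $\delta W^2\to0$. Fix $L$, and take $N$ large enough that $W>L$ and $\delta\le1/32$. Constants may depend on $L$ and $\theta$. In this appendix, $\alpha$ and $u^*$ are those of the tree without deaths. We repeatedly use the bound $Q(0,u)\le(1+\theta)\|u\|_1^2$.

**Lemma 3.** *Fix a label $j$ and a time $s\ge W$. Let $Nf$ be the number of agents other than $j$ that hold, at time $s$, no record of label $j$ dated in $[s-W,s]$. Then $f$ is independent of the replacements of $j$, and*

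$$
\mathbb Ef^2\le\phi:=201\delta^2+8\delta/N=o(\delta).
$$

*Proof.* From time $s-W$ on, let $n$ count agent $j$ and the agents holding such a record. This is the chain of [3, Prop. 5]. It starts at $1$, increases at rate $n(N-n)/(N-1)$, and decreases at rate $(n-1)\delta$. Replacements of $j$ do not affect it.

Let $\psi=N/n-1$, so that $f\le\psi$ at time $s$. An increase of $n$ lowers $\psi^2$ by at least $\psi N/(n(n+1))$. Increases thus contribute at most $-\psi^2/2$ to the drift of $\psi^2$.

For $n\ge2$, a decrease of $n$ raises $\psi$ by

$$
\frac N{n(n-1)}\le\frac{2(1+\psi)}n\le2\psi+\frac2N .
$$

Decreases thus contribute at most

$$
\delta(1+\psi)\Big(4\psi+\frac2N\Big)\le4\delta\psi^2+5\delta\psi+\frac{2\delta}N\le\frac{\psi^2}4+50\delta^2+\frac{2\delta}N .
$$

Grönwall's inequality gives $\mathbb Ef^2\le N^2e^{-W/4}+200\delta^2+8\delta/N=\phi$. ∎

For each member $a$, define its *profile* $p^a\in\mathbb R^N$ at age $r$. Set $p_i^a=0$ if $i$ does not know $a$. Otherwise:

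- if $r\le L$, then $p_i^a$ is the weight $u^*$ computed from the line of $i$, as in Theorem 2;
- if $L<r\le W$, then $p_i^a=\pi_i$, where $\pi$ starts at time $t_a$ as the indicator of the label of $a$, is averaged at each exchange, and has its entry reset to $0$ at each replacement;
- if $r>W$, then $p_i^a=1/N$.

The norm $\|p^a\|_1$ is at most $1$ for $r>L$. It is always at most the number of labels that exchanges can reach from the label of $a$ within time $L$ of its arrival. Hence all its moments are bounded, even conditionally on the replacements.

**Lemma 4.** *With $I_L=\int_0^L\alpha+4\theta e^{-L/2}$, we have*

$$
\limsup_{N\to\infty}\int_0^W\mathbb E\,Q(1,p^a)\,dr\le I_L .
$$

*Proof.* For $r\le L$, the integrand is bounded and tends to $\alpha(r)$, by Lemma 2, Theorem 1(i) and the moment bound.

For $L<r\le W$, let $\pi^0\ge\pi$ be the same process without resets, and let $\Delta=\|\pi^0-\pi\|_1=1-\sum_i\pi_i$. Then $\mathbb E\Delta^2\le\mathbb E\Delta\le\delta W$. The mean of $\sum_i(\pi_i^0-1/N)^2$ decays at rate $N/(2(N-1))\ge1/2$. Therefore

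$$
\mathbb E\,Q(1,\pi)\le(1+2\theta)\delta W+2\theta e^{-r/2}.
$$

Integrate and use $\delta W^2\to0$. ∎

*The algorithm.* Let $\chi_i=1$ if agent $i$ is $a$ or holds a record of $a$ dated within the last $2W$ time units, and let $\chi_i=0$ otherwise. Let $a(i)$ be the earliest later holder of the label of $a$ that $i$ knows. Set

$$
u_{i,a}=\chi_i\,\big(p_i^a-p_i^{a(i)}\big),
$$

omitting the second term if there is no such member.

These weights are bounded and vanish $2W$ time units after $a$ leaves. Their law at a given age does not depend on $t_a$. By Lemma 1 and (4), the limits $b(\infty)$ and $d(\infty)$ exist, and

$$
\rho\big(b(\infty)+\theta d(\infty)\big)=\mathbb E\int_0^\ell Q(1,u_a)\,dr+\mathbb E\int_\ell^{\ell+2W}Q(0,u_a)\,dr, \tag{15}
$$

where $r$ is the age of $a$ and $\ell$ is its exponential lifetime.

*While $a$ is present.* For $r\le W$ we have $u_a=p^a$. For $r>W$ we have $u_{i,a}=\chi_i/N$, so $Q(1,u_a)\le(1+\theta)f^2$. By Lemmas 3 and 4, the first term of (15) is at most $I_L+o(1)+(1+\theta)\phi/\delta=I_L+o(1)$.

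*After $a$ has left.* Let $a'$ be its successor, and let $s=r-\ell$. Let $\mathcal G$ be the event that $\ell>W$ and that $a'$ stays for at least $2W$ time units. Then $P(\mathcal G^c)\le3\delta W$.

The number $n'$ of further replacements of this label during those $2W$ time units is Poisson with mean $2\delta W$, independently of $\ell$. The vector $u_a$ involves at most $2+n'$ profiles. The contribution of $\mathcal G^c$ is therefore

$$
O\big(W\,\mathbb E[(2+n')^21_{\mathcal G^c}]\big)=O(\delta W^2)=o(1).
$$

On $\mathcal G$, we have $u_{i,a}=\chi_i(1/N-p_i^{a'})$. For $W<s\le2W$, this gives $\|u_a\|_1\le f$, and the contribution is $O(W\phi)=o(1)$.

It remains to treat $s\le W$ on $\mathcal G$. Call an agent *fresh* if, when $a$ leaves, it holds a record of $a$ at most $W$ time units old. Such an agent has $\chi_i=1$ for all $s\le W$, unless it is replaced.

Let $\mathcal B$ be the event that $a'$ has its first exchange within time $W$, with a label whose holder was not fresh or has since been replaced. This label is uniform among the other $N-1$, so

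$$
P(\mathcal G\cap\mathcal B)\le2\sqrt\phi+\delta W=o(1/W).
$$

The contribution of $\mathcal G\cap\mathcal B$ is thus $o(1)$. Indeed, $\|u_a\|_1\le2$ for $s>L$, and the moment bound applies for $s\le L$.

On $\mathcal G\setminus\mathcal B$, once $a'$ has had an exchange, every agent that knows $a'$ also holds the fresh record of $a$. Before that exchange, only $a'$ knows $a'$, and it does not know $a$. Hence

$$
u_{i,a}=\frac1N-\tilde p_i-z_i,\qquad
\tilde p=p^{a'}\,1_{\{a'\text{ has exchanged}\}},\qquad
z_i=\frac{1-\chi_i}N .
$$

An agent with $\chi_i=0$ was not fresh, or has replaced an agent of another label since $a$ left, or is $a'$ before its first exchange. The number of other labels replaced is dominated by a binomial variable with parameters $N$ and $\delta W$. Therefore

$$
\int_0^W\mathbb E\big[1_{\mathcal G\setminus\mathcal B}\,\|z\|_1^2\big]ds\le3\Big(W\phi+\delta^2W^3+\frac{\delta W^2}N+\frac1{N^2}\Big)=o(1).
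$$

Since $\sqrt{Q(0,\cdot)}$ is a seminorm, Minkowski's inequality lets us discard $z$. What remains is at most $\int_0^W\mathbb E\,Q(1,\tilde p)\,ds$.

The costs $Q(1,\tilde p)$ and $Q(1,p^{a'})$ differ only if $a'$ has not exchanged. On $\mathcal G$, this requires that its label has had no exchange since its arrival, which has probability $e^{-s}$. The event $\mathcal G^c$ adds at most $O(\delta W^2)$ to the integrated difference. Without an exchange, the difference is $1/(1+\theta)+o(1)$ for $s\le L$, and at most $1$ for $s>L$. By the strong Markov property, Lemma 4 applies to $a'$. The second term of (15) is thus at most

$$
I_L+\frac1{1+\theta}+e^{-L}+o(1).
$$

Adding the two terms and using (13), the upper limit of (15) is at most $J(\theta)+8\theta e^{-L/2}+e^{-L}$. Letting $L$ grow slowly enough with $N$, and using Theorem 3(i), completes the proof. ∎
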